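\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\MM}{\mathbf M}
\newcommand{\LL}{\mathbf L}
\newcommand{\Jn}{\overline J^{\natural}}
\newcommand{\Ja}{\overline J_{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The speed of the ergodic limit]{The Speed of the Ergodic Limit in Optimal Quadratic Control with Stochastic and Stationary Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

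\begin{abstract}
We study the vanishing discount limit of a quadratic control problem for an affine equation with bounded stationary random coefficients and a uniformly positive state weight. Guatteri and Masiero identified this limit when the minimal solution $\overline P$ of the Riccati equation is bounded. We assume only a tail estimate $\PP(|\overline P_0|>y)\le ce^{-\psi(y)}$, with $\psi$ increasing faster than the logarithm, and set $\I(t)=\int_0^t\psi(y)y^{-2}dy$. At discount $\alpha$ the error is $O\big(\alpha\int_0^{1/\alpha}e^{-\I(t)/\kappa}dt\big)$ for every $\kappa$ larger than an explicit constant $\kappa_*$ of the system. If $\I$ is unbounded, scalar examples satisfy the reverse inequality with $\kappa=\kappa_*$. If $\I$ is bounded, the convergence can be arbitrarily slow. For tails $e^{-\lambda y}$ and a given $\kappa_*>0$, the worst order of convergence is exactly $\min\{1,\lambda/\kappa_*\}$.
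\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the speed at which a discounted quadratic control problem approaches its ergodic limit. The state equation is affine, the noise may depend on the state and on the control, and the coefficients are random and stationary. Guatteri and Masiero \cite{GM2} identified the limit under the assumption that the solution of the associated Riccati equation is bounded. We replace boundedness by a tail estimate and determine how heavy the tail can be before every rate of convergence is lost. The main results are the upper bound of Theorem \ref{upper} and the lower bounds of Theorem \ref{lower}.

Backward Stochastic Riccati Equations (BSREs) go back to Bismut \cite{Bi}, and the general nonsingular finite horizon equation was solved by Tang \cite{Tang}. Infinite horizon BSREs are treated in \cite{GT} and \cite{GM1}. For the ergodic problem, a random forcing term is considered in \cite{Tess}, stationary coefficients in \cite{GM2} and random periodic coefficients in \cite{WZ}. Recently Lin and Touzi \cite{LT} have treated general bounded coefficients and general averaging kernels. In all these works on the ergodic problem the Riccati solution is bounded. When the state weight is uniformly positive, the closed loop equation is then exponentially stable by the Datko theorem. In that situation error estimates of order $\alpha$ are contained in \cite[Section 4]{LT}, and we claim no novelty for them. We know of no earlier rate, or lower bound, for an unbounded Riccati solution.

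The state equation and the running cost are
\[
dX_t=(A_tX_t+B_tu_t+f_t)dt+\sum_{i=1}^d(C^i_tX_t+D^i_tu_t)dW^i_t,
\qquad \ell_t(x,u)=\ip{S_tx}{x}+|u|^2,
\]
where all the coefficients are bounded and stationary and $S\ge\beta I$ with $\beta>0$. We compare
\[
\Ja(x)=\inf_uJ_\alpha(x,u),\qquad J_\alpha(x,u)=\E\int_0^\infty e^{-2\alpha t}\ell_t(X_t,u_t)dt,\qquad X_0=x\in\R^n,
\]
with the infimum $\Jn$ of $\E\,\ell_0(X_0,u_0)$ over the stationary solutions $(X,u)$. Let $\overline P$ be the limit of the finite horizon Riccati solutions. By \cite[Theorems 3.3 and 3.5]{GM2}, if $\overline P$ is bounded then $2\alpha\Ja(x)\to\Jn$ as $\alpha\to0$, and $\Jn$ is the optimal ergodic cost.

We assume instead that $\PP(|\overline P_0|>y)\le ce^{-\psi(y)}$, where $\psi$ vanishes on $[0,1]$, is increasing, and satisfies $\psi(y)/\log y\to\infty$. We set
\begin{equation}\label{omega}
\I_\psi(t)=\int_0^t\frac{\psi(y)}{y^2}\,dy,\qquad
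\omega_{\psi,\kappa}(\alpha)=\alpha\int_0^{1/\alpha}e^{-\I_\psi(t)/\kappa}dt .
\end{equation}
Definition \ref{kappa} associates with the system a number $\kappa_*\in[0,\infty)$, which measures how fast the state can grow per unit of cost. For every $\kappa>\kappa_*$ we prove that
\[
-c\,\alpha\le\Jn-2\alpha\Ja(x)\le c\,\omega_{\psi,\kappa}(\alpha),\qquad 0<\alpha\le1 .
\]
Conversely, let $\psi$ and $\kappa>0$ be given. If $\I_\psi(\infty)=\infty$, we construct a system with this tail estimate and with $\kappa_*=\kappa$ for which
\[
\Jn-2\alpha\Ja(0)\ge c^{-1}\omega_{\psi,\kappa}(\alpha).
\]
If $\I_\psi(\infty)<\infty$, we construct such systems for which the error tends to zero as slowly as we please. Thus a tail estimate of this kind guarantees a rate if and only if $\int^\infty\psi(y)y^{-2}dy=\infty$. Some typical cases are the following.
\[
\begin{array}{l|l}
\psi(y)\text{ for large }y&\text{order of }\omega_{\psi,\kappa}(\alpha)\text{ as }\alpha\to0\\ \hline
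\lambda y,\quad\lambda>\kappa&\alpha\\
\lambda y,\quad\lambda=\kappa&\alpha\log(1/\alpha)\\
\lambda y,\quad\lambda<\kappa&\alpha^{\lambda/\kappa}\\
\lambda y/\log y&(\log(1/\alpha))^{-\lambda/\kappa}\\
y/\log^2y,\ \text{ or }y^a\text{ with }0<a<1&1\quad\text{(no rate)}
\end{array}
\]
In particular, among the systems with a given $\kappa_*>0$, a tail $e^{-\lambda y}$ guarantees the order $\alpha$ of the bounded case if and only if $\lambda>\kappa_*$.

The upper bound holds in every dimension and with control dependent noise. The lower bounds concern the worst system of a class. They already occur for scalar equations on which the control does not act, driven by one reflected Brownian motion. We do not decide whether the upper bound holds at $\kappa=\kappa_*$.

Exponential stability can fail under our assumptions, see Lemma \ref{decay}. Its place is taken by Lemma \ref{ui}, which shows that optimal trajectories are slightly better than square integrable, uniformly in the discount. This is a self-improvement result of Gehring type. It is analogous to the results of \cite{FKZ,CK} on mappings with exponentially or subexponentially integrable distortion, a theory in which the divergence of the same integral is a sharp condition \cite{KKMOZ}. We use none of these results. Functions of a process and of its running maximum, which we use in the proof, are a classical device \cite{AY}. Arbitrarily slow vanishing discount limits, produced by a different mechanism, are known for first order Hamilton--Jacobi equations in random media \cite[Section 6.3]{ACS}.

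\section{Finite horizon and stationary quadratic control}

Let $W$ be the canonical two-sided $d$-dimensional Brownian motion and let $(\theta_t)_{t\in\R}$ be the measure preserving shifts, $W_t\circ\theta_s=W_{t+s}-W_s$. Let $\F_t$ be the completed $\sigma$-field generated by the increments of $W$ on $(-\infty,t]$. All processes are progressively measurable. A process $\varphi$ is \emph{stationary} if $\varphi_t=\varphi_0\circ\theta_t$ a.s.\ for every $t\ge0$. For matrices, $|\cdot|$ is the operator norm.

\begin{hypothesis}\label{gen}\
\begin{enumerate}
\item[A1)] The processes $A,C^i,S$ with values in $\R^{n\times n}$, $B,D^i$ with values in $\R^{n\times k}$ and $f$ with values in $\R^n$ are bounded and stationary.
\item[A2)] $S$ is symmetric and $S\ge\beta I$ for some $\beta>0$.
\end{enumerate}
\end{hypothesis}

Given a square integrable process $g$, a \emph{couple on $[s,N]$ with forcing $g$} is a solution $(X,u)$ of
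\begin{equation}\label{state}
dX_t=(A_tX_t+B_tu_t+g_t)dt+\sum_{i=1}^d(C^i_tX_t+D^i_tu_t)dW^i_t
\end{equation}
with $X_s\in L^2(\F_s)$ and $\E\int_s^N|u_t|^2dt<\infty$. It satisfies $\E\sup_{[s,N]}|X_t|^2<\infty$. The forcing is $f$ unless we say otherwise, and a couple with $g=0$ is called \emph{homogeneous}. A couple on $[0,\infty)$ is a couple on every $[0,N]$. In the definition of $\Ja(x)$ the infimum is over all such couples with $X_0=x$. In that of $\Jn$ it is over those for which $X$ and $u$ are stationary.

For $\alpha\ge0$ and $N>0$ consider on $[0,N]$ the BSRE
\begin{align*}
-dP&=\Big[A^*P+PA-2\alpha P+S+\sum_i\big(C^{i*}PC^i+C^{i*}Q^i+Q^iC^i\big)-\Lambda^*R\Lambda\Big]dt-\sum_iQ^idW^i,\\
R&=I+\sum_iD^{i*}PD^i,\qquad \Lambda=-R^{-1}\Big(B^*P+\sum_iD^{i*}(PC^i+Q^i)\Big),\qquad P_N=0 .
\end{align*}
By \cite{Tang}, see also \cite[Theorem 2.3]{GM1}, it has a unique symmetric solution such that $P=P^{\alpha,N}$ is continuous, bounded and nonnegative and $\E\int_0^N|Q^i_t|^2dt<\infty$. That result is stated for the natural filtration of a Brownian motion with a finite starting time. It applies here because $\F_0$ is generated by the Brownian motion $\widetilde W_{e^t-1}=\int_{-\infty}^te^{s/2}dW_s$, $t\le0$, on $[-1,0]$, where the coefficients can be set equal to zero.

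We write $dM$ for the differential of a continuous local martingale, which may change from line to line. For two couples with forcings $g$ and $g'$, the It\^o formula gives the fundamental relation
\begin{equation}\label{fund}
\begin{split}
d\ip{PX}{X'}=\big[&2\alpha\ip{PX}{X'}-\ip{SX}{X'}-\ip{u}{u'}+\ip{R(u-\Lambda X)}{u'-\Lambda X'}\\
&+\ip{PX}{g'}+\ip{PX'}{g}\big]dt+dM .
\end{split}
\end{equation}
Since $\int_0^N|\Lambda_t|^2dt<\infty$ a.s., equation \eqref{state} with $u=\Lambda X$ and $X_s=\xi\in L^2(\F_s)$ has a unique solution, see \cite{Gal}. We call it a \emph{feedback couple}. It is a couple because \eqref{fund}, the bound $2\ip{PX}{g}\le\frac12\ell(X,u)+\frac2\beta|Pg|^2$ and localization give
\begin{equation}\label{energy}
\E\int_s^Ne^{-2\alpha(t-s)}\ell_t(X_t,u_t)dt\le2\E\ip{P_s\xi}{\xi}+\frac4\beta\,\E\int_s^N|P_tg_t|^2dt .
\end{equation}

By \eqref{fund}, $\ip{P^{\alpha,N}_s\xi}{\xi}$ is the minimum of $\E^{\F_s}\int_s^Ne^{-2\alpha(t-s)}\ell_t\,dt$ over the homogeneous couples starting from $\xi$. Therefore $P^{\alpha,N}\le P^{0,N}\le P^{0,N'}$ for $N\le N'$, and $P^{0,N+s}_{t+s}=P^{0,N}_t\circ\theta_s$. So the process
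\[
\pi_t=\lim_{N\to\infty}|P^{0,N}_t|\in[0,\infty]
\]
is stationary and dominates every $|P^{\alpha,N}|$. When it is finite, $\pi_t=|\overline P_t|$ with $\overline P=\lim_NP^{0,N}$. Under the assumptions of \cite{GM2}, $\overline P$ is the minimal solution of the infinite horizon BSRE and $\pi_0$ is bounded.

\begin{definition}
A \emph{tail function} is a continuous function $\psi:[0,\infty)\to[0,\infty)$ which vanishes on $[0,1]$, is strictly increasing on $[1,\infty)$, and satisfies $\psi(y)/\log y\to\infty$ as $y\to\infty$. Its inverse is $\psi^{-1}:[0,\infty)\to[1,\infty)$.
\end{definition}

\begin{hypothesis}\label{tail}
For a tail function $\psi$ and a constant $c$, we have $\PP(\pi_0>y)\le ce^{-\psi(y)}$ for all $y\ge0$.
\end{hypothesis}

Hypotheses \ref{gen} and \ref{tail} are in force until the end of Section 3. They imply that all the moments of $\pi_0$ are finite. The letter $c$ denotes positive constants. They may depend on the system, on $\psi$, on $x$ and on fixed parameters, but not on the discount $\alpha$ or on the time interval.

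We first show that a supremum in time hardly changes the tail of $\pi$.

\begin{lemma}\label{sup}
Let $\pi^*=\sup_{0\le t\le1}\pi_t$. Then $\E\exp(\nu\psi(\nu\pi^*))<\infty$ for every $\nu\in(0,1)$.
\end{lemma}
\begin{proof}
Let $0\le t\le h\le1\le N$ and let $X$ be the homogeneous state with zero control which starts at time $t$ from a unit vector $v$. Then $\E^{\F_t}|X_s|^4\le e^{2ch}$ for $s\in[t,h]$. For $y\ge1$ put $\varphi=(\pi_h-y)^+$. By \eqref{fund},
\[
\ip{P^{0,N}_tv}{v}\le\E^{\F_t}\Big[\int_t^h\ip{S_sX_s}{X_s}ds+(y+\varphi)|X_h|^2\Big]
\le e^{ch}\big(h\|S\|_\infty+y+(\E^{\F_t}\varphi^2)^{1/2}\big).
\]
By continuity in $t$ and $v$, the last expression bounds $\pi_t$ for all $t\in[0,h]$, a.s. Choose $h=1/m$, with $m$ an integer, so that $e^{ch}(h\|S\|_\infty+1+h)\le1/\nu$. Let $\nu<\nu'<1$. Stationarity and the inequalities of Doob and H\"older give
\[
\PP(\nu\pi^*>y)\le m\,\PP\Big(\sup_{0\le t\le h}\E^{\F_t}\varphi^2>h^2\Big)
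\le m^3\,\E[\pi_0^21_{\{\pi_0>y\}}]\le ce^{-\nu'\psi(y)} .
\]
Thus $\PP(\psi(\nu\pi^*)>s)\le ce^{-\nu's}$ for $s\ge0$, and the claim follows.
\end{proof}

Next we introduce the costate. Given $\xi\in L^2(\F_s)$, the cost $\E\int_s^Ne^{-2\alpha t}\ell_t\,dt$ is continuous, strictly convex and coercive in $u$. It has a unique minimizer $(X,u)$ among the couples with $X_s=\xi$, which we call \emph{$\alpha$-optimal}. Its costate is the square integrable solution of
\[
-dY=\Big[A^*Y-2\alpha Y+\sum_iC^{i*}Z^i+SX\Big]dt-\sum_iZ^idW^i,\qquad Y_N=0 .
\]
The first order optimality condition is $u=-B^*Y-\sum_iD^{i*}Z^i$, see \cite{Bi}. Hence for every couple $(X',u')$ with forcing $g'$,
\begin{equation}\label{dual}
d\ip{Y}{X'}=\big[2\alpha\ip{Y}{X'}-\ip{SX}{X'}-\ip{u}{u'}+\ip{Y}{g'}\big]dt+dM .
\end{equation}
Here $\E\langle M\rangle_N^{1/2}<\infty$, so integrals of bounded processes with respect to $M$ are martingales.

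\begin{lemma}\label{rho}
There is a process $\rho\ge0$ such that $\sup_{j\in\mathbb N}\E\sup_{j\le t<j+1}\rho_t^p<\infty$ for all $1\le p<\infty$, with the following property. For every $\alpha\ge0$ and every $\alpha$-optimal couple on an interval $[s,N]$, almost surely,
\[
|\ip{Y_t-P^{\alpha,N}_tX_t}{v}|\le\rho_t\ip{P^{\alpha,N}_tv}{v}^{1/2}\qquad\text{for all }t\in[s,N],\ v\in\R^n .
\]
\end{lemma}
\begin{proof}
For $j=0,1,\dots$ set
\[
\Gamma(t,r)=\exp\int_t^r\frac{\beta\,d\tau}{1+\pi_\tau},\qquad
\Xi_j=e^\beta\int_j^\infty(1+r-j)^2\,\frac{\pi_r}{\Gamma(j,r)}\,dr .
\]
By the Jensen inequality and stationarity, $\E\,\Gamma(0,r)^{-p}\le\E\exp(-p\beta r/(1+\pi_0))$. This decays faster than every power of $r$, since $\pi_0$ has all moments. By the inequalities of Minkowski and H\"older, the identically distributed variables $\Xi_j$ have all moments. On $[j,j+1)$ define $\rho_t=\|f\|_\infty(\E^{\F_t}\Xi_j)^{1/2}$, using the continuous version of the martingale. The moment bounds follow from the Doob inequality.

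Write $P=P^{\alpha,N}$ and fix $t\in[s,N]\cap[j,j+1)$. Let $(X',u')$ be the homogeneous feedback couple with $X'_t=v$. Subtracting \eqref{fund} from \eqref{dual} we get
\[
\ip{Y_t-P_tX_t}{v}=\E^{\F_t}\int_t^Ne^{-2\alpha(r-t)}\ip{P_rX'_r}{f_r}dr .
\]
Put $a_r=e^{-2\alpha(r-t)}\ip{P_rX'_r}{X'_r}$. By \eqref{fund} its drift is at most $-\beta a_r/(1+\pi_r)$. So $\Gamma(t,r)a_r$ is a nonnegative local supermartingale, and $\E^{\F_t}[\Gamma(t,r)a_r]\le\ip{P_tv}{v}$. The integrand above is bounded in modulus by $\|f\|_\infty(\pi_ra_r)^{1/2}$, and $\Gamma(t,r)\ge e^{-\beta}\Gamma(j,r)$. Therefore
\[
|\ip{Y_t-P_tX_t}{v}|^2\le\|f\|^2_\infty\,\E^{\F_t}[\Xi_j]\;\E^{\F_t}\int_t^N\frac{\Gamma(t,r)a_r}{(1+r-j)^2}\,dr\le\rho_t^2\ip{P_tv}{v}.
\]
Both sides are right continuous in $t$ and continuous in $v$, so one null set serves for all $t$ and $v$.
\end{proof}

In particular, for every fixed $\nu\in(0,1)$,
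\begin{equation}\label{Ybounds}
|Y|\le\pi|X|+\rho\sqrt\pi,\qquad -\rho^2/4\le\ip{Y}{X}\le\nu^{-1}\pi|X|^2+c\rho^2 .
\end{equation}

Let $V(s,N,\xi)$ be the minimum of $\E\int_s^N\ell_t\,dt$ over the couples with $X_s=\xi$, and let $V_N=V(0,N,0)$. Then $V_N$ is nondecreasing in $N$, and $V(s,N,0)=V_{N-s}$ by stationarity. Let $(X^s,u^s)$ be the $0$-optimal couple on $[s,N]$ starting from $0$, and let $Y^s$ be its costate. Every couple starting from $\xi$ is the sum of $(X^s,u^s)$ and a homogeneous couple. Computing the cross term by \eqref{dual}, we find
\[
V(s,N,\xi)=V_{N-s}+2\E\ip{Y^s_s}{\xi}+\E\ip{P^{0,N}_s\xi}{\xi}.
\]
Lemma \ref{rho} then gives, with $c$ independent of $\xi$,
\begin{equation}\label{Vbounds}
V(s,N,\xi)\ge V_{N-s}-c,\qquad V(0,N,x)\le V_N+c .
\end{equation}

We now relate these values to the stationary problem. The first half of the proof is an averaging argument of Krylov--Bogolyubov type.

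\begin{proposition}\label{ident}
$\Jn$ is finite and $\lim_{N\to\infty}V_N/N=\Jn$.
\end{proposition}
\begin{proof}
By \eqref{energy}, $V_N\le cN$. Let $(X,u)$ be optimal for $V_N$. Fix $\varepsilon>0$ and $\phi\in C^1_c((0,1))$ with $0\le\phi\le1+\varepsilon$ and $\int\phi=1$. Put $\phi_N(r)=\phi(r/N)/N$ and
\[
(\bar X_t,\bar u_t)=\int_\R\phi_N(t+r)\,(X_{t+r},u_{t+r})\circ\theta_{-r}\,dr,\qquad
e_t=\int_\R\phi_N'(t+r)\,X_{t+r}\circ\theta_{-r}\,dr .
\]
These processes are stationary. For each $r$, the process $t\mapsto(X_{t+r},u_{t+r})\circ\theta_{-r}$ solves the state equation where it is defined. By the product rule and the stochastic Fubini theorem, $(\bar X,\bar u)$ is a couple with forcing $f+e$. By convexity and by $V_N\le cN$,
\[
\E\,\ell_0(\bar X_0,\bar u_0)\le(1+\varepsilon)V_N/N,\qquad(\E|e_0|^2)^{1/2}\le c\|\phi'\|_\infty/N .
\]
At each fixed time, the integral form of \eqref{state} is a continuous affine relation on $(\bar X_0,\bar u_0,e_0)\in L^2(\F_0)$. It is therefore preserved by weak limits. A weak limit along a suitable sequence $N\to\infty$ gives a stationary couple with forcing $f$ and cost at most $(1+\varepsilon)\liminf V_N/N$. Hence $\Jn\le\liminf V_N/N<\infty$.

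Conversely, let $(X,u)$ be any stationary couple and let $G=\{\pi_0\le y\}\in\F_0$. Add to $1_G(X,u)$ the feedback couple on $[0,N]$, with $\alpha=0$, which starts from $-1_GX_0$ and has forcing $1_{G^c}f$. The sum starts from $0$ and has forcing $f$. By the triangle inequality and \eqref{energy},
\[
V_N^{1/2}\le\big(N\,\E\,\ell_0(X_0,u_0)\big)^{1/2}+\big(2y\,\E|X_0|^2+cN\,\PP(G^c)^{1/2}\big)^{1/2}.
\]
Letting $N\to\infty$ and then $y\to\infty$ gives $\limsup V_N/N\le\E\,\ell_0(X_0,u_0)$.
\end{proof}

In one direction the error is of order $\alpha$, whatever the tail function.

\begin{proposition}\label{easy}
For every $x\in\R^n$ there is a couple $(\widehat X,\widehat u)$ on $[0,\infty)$ with $\widehat X_0=x$ such that $\E\int_0^T\ell_t(\widehat X_t,\widehat u_t)dt\le T\Jn+c$ for all $T\ge0$. Consequently $2\alpha J_\alpha(x,\widehat u)\le\Jn+c\alpha$ for all $\alpha>0$.
\end{proposition}
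\begin{proof}
It is enough to consider integers $T$. Let $u^N$ be optimal for $V(0,N,x)$. By \eqref{Vbounds}, for $T\le N$ its cost on $[0,T]$ is at most $V_N-V_{N-T}+c$. By convexity, for $m\ge T$ the cost on $[0,T]$ of the control $\frac1m\sum_{N=m+1}^{2m}u^N$ is at most
\[
c+\frac1m\sum_{i=0}^{T-1}(V_{2m-i}-V_{m-i}),
\]
which tends to $c+T\Jn$ by Proposition \ref{ident}. A diagonal subsequence of these controls converges weakly in $L^2(\Omega\times[0,T])$ for every $T$. By weak lower semicontinuity the limit $\widehat u$ satisfies the first inequality. The second follows on integrating against $4\alpha^2e^{-2\alpha T}dT$.
\end{proof}

\section{Ergodic control: the upper bound}

\begin{definition}\label{kappa}
We denote by $\kappa_*$ the infimum of the numbers $\kappa>0$ for which there is $\delta>0$ such that, almost surely, for all $(x,u)\in\R^n\times\R^k$,
\begin{equation}\label{growth}
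2\ip{x}{A_0x+B_0u}+\sum_{i=1}^d\Big(|\sigma^i|^2+2\delta\frac{\ip{x}{\sigma^i}^2}{|x|^2}\Big)\le\frac{\kappa\delta}{1+\delta}\,\ell_0(x,u).
\end{equation}
Here $\sigma^i=C^i_0x+D^i_0u$, and the quotient is $0$ when $x=0$.
\end{definition}

Inequality \eqref{growth} says that along homogeneous couples the drift of $|X|^{2+2\delta}$ is at most $\kappa\delta|X|^{2\delta}\ell(X,u)$. By Hypothesis \ref{gen}, $\kappa_*<\infty$.

Throughout this section we fix $x\in\R^n$ and $\kappa>\kappa_*$, and write $\I=\I_\psi$ and $\omega=\omega_{\psi,\kappa}$. By \eqref{omega},
\begin{equation}\label{omegalow}
\omega(\alpha)\ge\max\{\alpha,e^{-\I(1/\alpha)/\kappa}\},\qquad0<\alpha\le1 .
\end{equation}
Choose $\nu\in(0,1)$ with $\nu^6\kappa>\kappa_*$, and $\delta>0$ such that \eqref{growth} holds with $\nu^6\kappa$ in place of $\kappa$. Choose $y_0\ge1$ with $1/(\nu\kappa y_0)\le(1-\nu)\delta$. For $s\ge0$ define
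\[
K(s)=\max\{y_0,\psi^{-1}(s/\nu)\},\qquad H(s)=\exp\int_0^s\frac{dr}{\nu\kappa K(r)} .
\]
For every $\gamma>0$ we have
\begin{equation}\label{H}
KH'=\frac H{\nu\kappa},\qquad H'\le(1-\nu)\delta H,\qquad c^{-1}e^{\I(K(s))/\kappa}\le H(s)\le c_\gamma e^{\gamma s}.
\end{equation}
The last upper bound holds because $K(s)\to\infty$. The lower bound holds because
\[
\int_0^s\frac{dr}{K(r)}\ge\int_0^s\int_{K(r)}^{K(s)}\frac{dy}{y^2}\,dr=\int_{y_0}^{K(s)}\frac{\nu\psi(y)}{y^2}\,dy .
\]

Let $0<\alpha\le1/y_0$ and $N>0$. Let $(X,u)$ be the $0$-optimal couple and $(X',u')$ the $\alpha$-optimal couple on $[0,N]$, both starting from $x$. Let $Y$ and $Y'$ be their costates. With $\eta=\frac12\beta\kappa\nu^5(1-\nu)$ we set
\begin{gather*}
z=1+|X|^2+|X'|^2,\qquad\Sigma=\ell(X,u)+\ell(X',u'),\qquad\Psi=1+\pi+\rho^2,\\
\zeta_t=\max_{0\le r\le t}\big(\log z_r-\eta(t-r)\big).
\end{gather*}
Then $1\le z\le e^\zeta$ and $z\le1+\Sigma/\beta$. By \eqref{Ybounds}, $|Y|+|Y'|\le c\Psi\sqrt z$. Moreover
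\[
d\zeta=dL-\eta\,dt,
\]
where $L$ is continuous and nondecreasing and $dL$ is carried by $\{z=e^\zeta\}$. The drift $-\eta$ makes $\zeta$ forget old excursions of the state, which is needed for estimates that are uniform in $\alpha$. For a process $\varphi$ we write
\[
\MM[\varphi]=2\alpha\,\E\int_0^Ne^{-2\alpha t}\varphi_t\,dt,\qquad
\LL[\varphi]=2\alpha\,\E\int_0^Ne^{-2\alpha t}\varphi_t\,z_t\,dL_t .
\]
Note that $\MM[1]\le1$ and $\MM[\Psi^p]\le c_p$ for every $p\ge1$. When functions such as $H$ and $K$ appear in a process, they are evaluated at $\zeta_t$.

The next lemma contains two opposite inequalities. The first says that the state cannot grow without paying a cost. The second says that an optimal couple pays a cost only where the state has grown.

\begin{lemma}\label{two}
Let $h:[0,\infty)\to(0,\infty)$ be bounded and of class $C^1$, with $0\le h'\le(1-\nu)\delta h$. Then, with $c$ independent of $h$,
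\begin{align}
\LL[h]&\le\nu^4\kappa\,\MM[h\Sigma]+c\,\MM[h]+c\,h(\zeta_0),\label{first}\\
\MM[h\Sigma]&\le\LL\big[h'\,(\nu^{-1}\pi+c\rho^2/z)\big]+c\,\MM[h\Psi\sqrt z]+c\,h(\zeta_0).\label{second}
\end{align}
\end{lemma}
\begin{proof}
Let $\sigma^i$ and $\sigma'^i$ be the diffusion coefficients of $X$ and $X'$. By the Cauchy--Schwarz inequality,
\[
\frac{(\ip{X}{\sigma^i}+\ip{X'}{\sigma'^i})^2}{z}\le\frac{\ip{X}{\sigma^i}^2}{|X|^2}+\frac{\ip{X'}{\sigma'^i}^2}{|X'|^2}.
\]
So by \eqref{growth} and stationarity the drift of $z^{1+\delta}$ is at most $\delta z^\delta(\nu^6\kappa\Sigma+c\sqrt z)$. Let $F=z^{1+\delta}e^{-\delta\zeta}h(\zeta)$. Since $\nu\delta h\le\delta h-h'\le\delta h$ and $z\le e^\zeta$,
\begin{align*}
dF&=e^{-\delta\zeta}h\,d(z^{1+\delta})-z^{1+\delta}e^{-\delta\zeta}(\delta h-h')(dL-\eta\,dt)\\
&\le\delta h\,(\nu^6\kappa\Sigma+c\sqrt z+\eta z)dt-\nu\delta hz\,dL+dM .
\end{align*}
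By the choice of $\eta$ and the Young inequality, $\nu^6\kappa\Sigma+c\sqrt z+\eta z\le\nu^5\kappa\Sigma+c$. The integrand of $M$ is bounded by a multiple of $\sqrt{z\Sigma}$, so $M$ is a martingale. We integrate $d(e^{-2\alpha t}F_t)$ over $[0,N]$ and use $F\ge0$. This gives \eqref{first}.

Let $U=\ip YX+\ip{Y'}{X'}$, so that $U_N=0$. By \eqref{dual},
\[
dU=\big[-\Sigma+\ip{Y+Y'}{f}+2\alpha\ip{Y'}{X'}\big]dt+dM .
\]
The variable $\sup_t|U_t|$ is integrable, and $\int_0^Nh'dL=h(\zeta_N)-h(\zeta_0)+\eta\int_0^Nh'dt$ is bounded. We may thus integrate $d(e^{-2\alpha t}h(\zeta_t)U_t)$ and take expectations:
\[
\MM[h\Sigma]=2\alpha h(\zeta_0)\E U_0+\MM\big[h\ip{Y+Y'}{f}-2\alpha h\ip YX-\eta h'U\big]+\LL[h'U/z].
\]
Now \eqref{second} follows from \eqref{Ybounds}.
\end{proof}

We combine the two inequalities by comparing $\pi$ with $K(\zeta)$. Set
\begin{equation}\label{split}
\mathcal B=\{\nu\pi>K(\zeta)\},\qquad b=\rho^2+\pi z1_{\mathcal B},\qquad
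\Upsilon=\pi z+\rho^2\le\nu^{-1}Kz+b .
\end{equation}

\begin{lemma}\label{ui}
Uniformly in $\alpha$ and $N$,
\begin{gather}
\MM[H\Psi\sqrt z]+\MM[Hb]+\LL[Hb/z]\le c,\label{rest}\\
\MM[H\Sigma]+\MM[Hz]+\LL[H]+\MM[H'\Upsilon]+\LL[H'\Upsilon/z]\le c .\label{main}
\end{gather}
\end{lemma}
\begin{proof}
We start with $h=1$ in Lemma \ref{two}. From \eqref{second}, $\MM[\Sigma]\le c+c\,\MM[\Sigma]^{1/2}$, so $\MM[\Sigma]\le c$. From \eqref{first}, $\LL[1]\le c$. Integrating $d(e^{-2\alpha t}e^{\zeta_t})$ we obtain
\[
\eta\,\MM[e^\zeta]\le2\alpha z_0+\LL[1]\le c .
\]
By \eqref{H}, $H\rho^2\le H\Psi\sqrt z\le c\Psi e^{3\zeta/4}$. So the H\"older inequality bounds $\MM[H\Psi\sqrt z]$ and $\MM[H\rho^2]$.

Let $\gamma>0$. On $[j,j+1]\cap[0,N]$ we have $\zeta_t\ge L_t-L_j-\eta$, so the integral of $e^{-\gamma\zeta}dL$ over this interval is at most $e^{\gamma\eta}/\gamma$. Summing over $j$, for every process $\varphi\ge0$ we get
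\begin{equation}\label{Lbound}
\LL[\varphi e^{-(1+\gamma)\zeta}]\le c_\gamma\sup_j\E\sup_{j\le t<j+1}\varphi_t .
\end{equation}
Where $z=e^\zeta$ we have $H\rho^2/z\le c\rho^2e^{-3\zeta/4}\le c(1+\rho^4e^{-3\zeta/2})$. Hence $\LL[H\rho^2/z]\le c$, by \eqref{Lbound} and Lemma \ref{rho}.

Now choose $\gamma>0$ with $\nu':=(1+3\gamma)\nu<1$. On $\mathcal B$ we have $\zeta<\nu\psi(\nu\pi)$. Also $\pi\le c\,e^{\gamma\nu\psi(\nu\pi)}$, because $\psi(y)/\log y\to\infty$. Together with $H\le ce^{\gamma\zeta}$ this gives
\[
H\pi1_{\mathcal B}\le c\,e^{\nu'\psi(\nu'\pi)}e^{-(1+\gamma)\zeta}.
\]
By Lemma \ref{sup} and \eqref{Lbound}, $\MM[H\pi z1_{\mathcal B}]+\LL[H\pi1_{\mathcal B}]\le c$. This proves \eqref{rest}.

Finally we apply Lemma \ref{two} to $h=H/(1+H/m)$. This function is bounded, and $h\le H$ and $0\le h'/h\le H'/H$. By \eqref{H} and \eqref{split},
\[
h'\,(\nu^{-1}\pi+c\rho^2/z)\le\frac{h}{\nu^3\kappa}+cHb/z .
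\]
So \eqref{second}, \eqref{first} and \eqref{rest} give
\[
\MM[h\Sigma]\le\frac1{\nu^3\kappa}\LL[h]+c\le\nu\,\MM[h\Sigma]+c,
\]
with $c$ independent of $m$. Since $\MM[h\Sigma]$ is finite and $\nu<1$, both $\MM[h\Sigma]$ and $\LL[h]$ are at most $c$. Letting $m\to\infty$ bounds $\MM[H\Sigma]$ and $\LL[H]$. The other terms of \eqref{main} are then bounded by means of $z\le1+\Sigma/\beta$, $H'\Upsilon\le cH(z+b)$ and \eqref{rest}.
\end{proof}

We can now compare the discounted and the undiscounted problem. We use the antisymmetric pairing of the two optimal trajectories, cut off where $K(\zeta)$ reaches $1/\alpha$.

\begin{proposition}\label{compare}
Uniformly in $N$ and in $\alpha\le1/y_0$, we have $\big|\MM[\ip{Y-Y'}{f}]\big|\le c\,\omega(\alpha)$.
\end{proposition}
\begin{proof}
Let $s_1=\nu\psi(1/\alpha)$, so that $K(s_1)=1/\alpha$. By \eqref{H} and \eqref{omegalow}, $1/H(s_1)\le c\,\omega(\alpha)$. The function $w(s)=\big((1-H(s)/H(s_1))^+\big)^2$ is of class $C^1$, vanishes for $s\ge s_1$, and satisfies
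\begin{equation}\label{cut}
0\le1-w\le c\,\omega(\alpha)H,\qquad|w'|\le c\,\omega(\alpha)H' .
\end{equation}
Let $\Delta=\ip{Y}{X'}-\ip{Y'}{X}$. Then $\Delta_N=0$, and $|\Delta|+|\ip{Y}{X'}|\le c\Upsilon$ by \eqref{Ybounds}. In \eqref{dual} the quadratic terms cancel, and
\[
d(e^{-2\alpha t}\Delta)=e^{-2\alpha t}\big[\ip{Y-Y'}{f}-2\alpha\ip{Y}{X'}\big]dt+dM .
\]
We integrate $d(e^{-2\alpha t}w(\zeta_t)\Delta_t)$ as in the proof of \eqref{second}, and find
\begin{align*}
\MM[\ip{Y-Y'}{f}]={}&-2\alpha w(\zeta_0)\E\Delta_0+\MM[(1-w)\ip{Y-Y'}{f}]\\
&+\eta\,\MM[w'\Delta]-\LL[w'\Delta/z]+2\alpha\,\MM[w\ip{Y}{X'}].
\end{align*}
The first term on the right has modulus at most $c\alpha$. The next three have modulus at most $c\,\omega(\alpha)$, by \eqref{cut} and Lemma \ref{ui}. By \eqref{split} and \eqref{rest}, the modulus of the last one is at most
\[
c\alpha+c\alpha\,\MM[z\min\{K,1/\alpha\}]=c\alpha+c\alpha\int_0^{1/\alpha}\MM[z1_{\{K(\zeta)>y\}}]\,dy .
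\]
By \eqref{H} and \eqref{main}, $\MM[z1_{\{K(\zeta)>y\}}]\le ce^{-\I(y)/\kappa}\MM[Hz]\le ce^{-\I(y)/\kappa}$. The claim follows from \eqref{omega} and \eqref{omegalow}.
\end{proof}

\begin{theorem}\label{upper}
Assume Hypotheses \ref{gen} and \ref{tail}. For every $x\in\R^n$ and every $\kappa>\kappa_*$ there is a constant $c$ such that
\[
\Jn-c\,\omega_{\psi,\kappa}(\alpha)\le2\alpha\Ja(x)\le2\alpha J_\alpha(x,\widehat u)\le\Jn+c\,\alpha,\qquad0<\alpha\le1,
\]
where $\widehat u$ is the control of Proposition \ref{easy}. In particular, if $\I_\psi(\infty)=\infty$, then $\widehat u$ minimizes the ergodic cost $\liminf_{\alpha\to0}2\alpha J_\alpha(x,u)$ and the minimum is $\Jn$.
\end{theorem}
\begin{proof}
Only the first inequality remains to be proved. By \eqref{omegalow} we may assume $\alpha\le1/y_0$. The optimal cost on $[0,N]$ does not exceed the one on $[0,\infty)$. So \eqref{dual} and Proposition \ref{compare} give, for every $N$,
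\begin{equation}\label{step}
2\alpha\Ja(x)\ge\MM[\ell(X',u')]=2\alpha\E\ip{Y'_0}{x}+\MM[\ip{Y'}{f}]\ge\MM[\ip Yf]-c\,\omega(\alpha).
\end{equation}
For $0\le T\le N$, let $X^T$ and $Y^T$ be the $0$-optimal state and costate on $[T,N]$ with $X^T_T=0$. Applying \eqref{dual} to $\ip{Y}{X^T}$, $\ip{Y^T}{X}$ and $\ip{Y^T}{X^T}$ we get
\[
\E\int_T^N\ip{Y_t}{f_t}dt=\E\ip{Y^T_T}{X_T}+\E\int_T^N\ip{Y^T_t}{f_t}dt=\E\ip{Y^T_T}{X_T}+V_{N-T}.
\]
By \eqref{Ybounds}, $|Y^T_T|\le\Psi_T$. Subtracting this identity from the one with $T=0$ we obtain, for all $T\ge0$,
\[
\E\int_0^{T\wedge N}\ip{Y_t}{f_t}dt\ge V_N-V_{(N-T)^+}-c-1_{\{T\le N\}}\E[\Psi_T\sqrt{z_T}].
\]
We integrate against $4\alpha^2e^{-2\alpha T}dT$. The left side becomes $\MM[\ip Yf]$, and by \eqref{rest} the last two terms contribute at least $-c\alpha$. So \eqref{step} yields
\[
2\alpha\Ja(x)\ge\int_0^\infty4\alpha^2e^{-2\alpha T}\big(V_N-V_{(N-T)^+}\big)dT-c\,\omega(\alpha).
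\]
We average this inequality over $N\in[0,m]$. By Proposition \ref{ident}, for each $T$,
\[
\frac1m\int_0^m\big(V_N-V_{(N-T)^+}\big)dN=\frac1m\int_{(m-T)^+}^mV_N\,dN\longrightarrow T\Jn\qquad\text{as }m\to\infty .
\]
The Fatou lemma and the identity $\int_0^\infty4\alpha^2Te^{-2\alpha T}dT=1$ give the first inequality. The last assertion follows because $\omega(\alpha)\to0$ when $\I_\psi(\infty)=\infty$.
\end{proof}

\section{Ergodic control: the lower bounds}

In this section a tail function $\psi$ and a number $\kappa>0$ are given, and we construct a system with $n=k=d=1$. Its drift coefficient is a function of a reflected Brownian motion. This process is positive recurrent, but it becomes transient when the probability is weighted by the square of the state. Under the weighted probability it escapes to a region where the equation is only weakly damped.

We first regularize $\psi^{-1}$. On $[0,\infty)$ define
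\[
w_0=1/\psi^{-1},\qquad w_i(y)=\int_0^\infty e^{-r}w_{i-1}\big((y-r)^+\big)dr,\quad i=1,2 .
\]
These functions decrease from $1$ to $0$, and $w_0\le w_1\le w_2$ and $w_i'=w_{i-1}-w_i$. In particular $\int_0^\infty(w_2-w_0)dy=2$. The function $p=1/w_2$ is of class $C^2$ and satisfies $1\le p\le\psi^{-1}$, $p'(0)=0$ and
\[
\frac{p'}p=1-\frac{w_1}{w_2}\in[0,1],\qquad
\frac{p'+p''}p=\frac{w_1-w_0}{w_2}+2\Big(\frac{p'}p\Big)^2\in[0,3].
\]
So the function
\begin{equation}\label{q}
q=\frac{1+\kappa(p'+p'')}{p}
\end{equation}
is continuous, positive and bounded. Since $p''/p=(p'/p)'+(p'/p)^2$ and $\log p(y)\le\log\psi^{-1}(y)=o(y)$, we have
\[
\int_0^yq(r)\,dr\le\int_0^yw_2(r)\,dr+\kappa\big(2\log p(y)+1\big)=o(y).
\]
Hence $\inf q=0$.

For $t\in\R$ set
\[
G_t=\sqrt{2\kappa}\,W_t-\kappa t,\qquad U_t=\sup_{s\le t}(G_t-G_s).
\]
The process $U$ is a stationary reflected Brownian motion with drift. We have $\PP(U_0>y)=e^{-y}$ for $y\ge0$, and $U-G$ is continuous, nondecreasing, and increases only on $\{U=0\}$. We consider the system
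\begin{equation}\label{example}
A_t=-\frac\kappa4-\frac{q(U_t)}2,\qquad C=\sqrt{\kappa/2},\qquad B=D=0,\qquad S=f=1 .
\end{equation}
It satisfies Hypothesis \ref{gen}, and the zero control is optimal for each of our cost functionals. The homogeneous equation has the fundamental solution
\[
\Phi(t,s)=\exp\Big(\frac{G_t-G_s}2-\frac12\int_s^tq(U_r)dr\Big),\qquad s\le t .
\]

\begin{lemma}\label{class}
For the system \eqref{example} we have $\kappa_*=\kappa$ and $\PP(\pi_0>y)\le e^{-\psi(y)}$ for all $y\ge0$.
\end{lemma}
\begin{proof}
The left side of \eqref{growth} equals $(\delta\kappa-q(U_0))x^2$. The law of $U_0$ has full support in $[0,\infty)$ and $\inf q=0$. So \eqref{growth} holds with a constant $\kappa'$ if and only if $\kappa'\ge(1+\delta)\kappa$. Thus $\kappa_*=\kappa$.

For $t\ge0$ let
\[
\Theta_t=\int_0^t\frac{dr}{p(U_r)},\qquad\mathcal E_t=\frac{p(U_t)}{p(U_0)}\,\Phi(t,0)^2e^{\Theta_t}.
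\]
By the It\^o formula, \eqref{q} and $p'(0)=0$,
\[
d\mathcal E_t=\sqrt{2\kappa}\,\Big(1+\frac{p'}p(U_t)\Big)\mathcal E_t\,dW_t .
\]
Since $p'/p$ is bounded, $\mathcal E$ is a martingale with $\mathcal E_0=1$. Let $\Q_T$ be the probability with density $\mathcal E_T$. As $\Phi(r,0)^2dr=p(U_0)\mathcal E_re^{-\Theta_r}d\Theta_r$, for $0\le t\le T$ we get
\begin{equation}\label{htransform}
\E^{\F_0}\int_t^T\Phi(r,0)^2dr=p(U_0)\,\E^{\F_0}_{\Q_T}\big[e^{-\Theta_t}-e^{-\Theta_T}\big].
\end{equation}
For $t=0$ the left side is $P^{0,T}_0$. Hence $\pi_0\le p(U_0)\le\psi^{-1}(U_0)$, which gives the tail estimate.
\end{proof}

\begin{lemma}\label{decay}
If $\I_\psi(\infty)=\infty$, then for every $t>0$, almost surely,
\[
\E^{\F_0}\int_t^\infty\Phi(r,0)^2dr\ge e^{-1-3/\kappa}\,e^{-\I_\psi(t)/\kappa}.
\]
In particular the homogeneous equation is not exponentially stable in mean square if, in addition, $\I_\psi(t)=o(t)$.
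\end{lemma}
\begin{proof}
By the Fubini theorem,
\begin{equation}\label{layer}
\int_0^\infty\Big(w_0(s)-\frac1t\Big)^+ds=\int_0^\infty\!\!\int_0^t1_{\{y>\psi^{-1}(s)\}}\frac{dy}{y^2}\,ds=\I_\psi(t).
\end{equation}
Letting $t\to\infty$ gives $\int_0^\infty w_0\,ds=\infty$.

By the Girsanov theorem, on $[0,T]$ we have
\[
dG_r=\kappa\Big(1+2\frac{p'}p(U_r)\Big)dr+\sqrt{2\kappa}\,d\widehat W_r,
\]
where $\widehat W$ is a $\Q_T$-Brownian motion independent of $\F_0$. The drift lies in $[\kappa,3\kappa]$. Therefore, for $0\le r\le T$,
\begin{equation}\label{Ubounds}
\big(\kappa r+\sqrt{2\kappa}\,\widehat W_r\big)^+\le U_r\le U_0+3\kappa r+2\sqrt{2\kappa}\max_{0\le s\le r}|\widehat W_s| .
\end{equation}
By the upper bound, $\E^{\F_0}_{\Q_T}e^{-\Theta_T}$ is at most the value at $y=U_0$ of
\[
\E\exp\Big(-\int_0^Tw_0\big(y+3\kappa r+2\sqrt{2\kappa}\max_{0\le s\le r}|W_s|\big)dr\Big).
\]
This tends to $0$ as $T\to\infty$, because $\max_{0\le s\le r}|W_s|=o(r)$ a.s.\ and $w_0$ is decreasing and not integrable.

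The expected occupation measure of $\kappa r+\sqrt{2\kappa}\,W_r$, $r\ge0$, has density $\kappa^{-1}\min\{1,e^y\}$ on $\R$. We use the lower bound in \eqref{Ubounds}, the monotonicity of $w_2$, and \eqref{layer}. For $T\ge t$ they give
\[
\E^{\F_0}_{\Q_T}\Theta_t\le1+\frac1\kappa\int_\R\Big(w_2(y^+)-\frac1t\Big)^+\min\{1,e^y\}\,dy\le1+\frac{3+\I_\psi(t)}\kappa .
\]
Here the negative half line contributes at most $1$ to the integral, and the replacement of $w_2$ by $w_0$ at most $2$. We now apply the Jensen inequality to $e^{-\Theta_t}$ in \eqref{htransform}, let $T\to\infty$, and use $p\ge1$.
\end{proof}

\begin{theorem}\label{lower}
Let $\psi$ be a tail function and let $\kappa>0$. Denote by $\mathcal S(\psi,\kappa)$ the class of the systems with $n=k=d=1$ and $B=D=0$ which satisfy Hypothesis \ref{gen}, $\kappa_*=\kappa$ and $\PP(\pi_0>y)\le e^{-\psi(y)}$ for all $y\ge0$.
\begin{enumerate}
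\item[(i)] If $\I_\psi(\infty)=\infty$, there are a system in $\mathcal S(\psi,\kappa)$ and a constant $c$ such that
\[
\Jn-2\alpha\Ja(0)\ge c^{-1}\omega_{\psi,\kappa}(\alpha),\qquad0<\alpha\le1 .
\]
\item[(ii)] If $\I_\psi(\infty)<\infty$, then for every positive function $\varepsilon(\alpha)$ tending to $0$ as $\alpha\to0$ there is a system in $\mathcal S(\psi,\kappa)$ such that $2\alpha\Ja(0)\to\Jn$ and
\[
\Jn-2\alpha\Ja(0)\ge\varepsilon(\alpha)\qquad\text{for all sufficiently small }\alpha .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The system \eqref{example} belongs to $\mathcal S(\psi,\kappa)$ by Lemma \ref{class}. Its state starting from $0$ is $X_t=\int_0^t\Phi(t,s)ds$, which has the law of $\int_{-t}^0\Phi(0,s)ds$. Put $X^\natural_t=\int_{-\infty}^t\Phi(t,s)ds>0$. Then $\E X_t^2$ increases to $\E(X^\natural_0)^2$. Since $V_N=\int_0^N\E X_t^2dt$, Proposition \ref{ident} gives $\E(X^\natural_0)^2=\Jn<\infty$.

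We use the positivity of $\Phi$, the identity $\Phi(0,s')=\Phi(0,s)\Phi(s,s')$ for $s'\le s$, and stationarity:
\begin{align*}
\Jn-\E X_t^2&\ge\E\Big(\int_{-\infty}^{-t}\Phi(0,s)ds\Big)^2
=2\int_{-\infty}^{-t}\E\big[X^\natural_s\,\Phi(0,s)^2\big]ds\\
&=2\,\E\Big[X^\natural_0\int_t^\infty\Phi(r,0)^2dr\Big]\ge c^{-1}e^{-\I_\psi(t)/\kappa}.
\end{align*}
The last step is Lemma \ref{decay}, since $X^\natural_0$ is $\F_0$-measurable. Hence
\[
\Jn-2\alpha\Ja(0)=\int_0^\infty2\alpha e^{-2\alpha t}\big(\Jn-\E X_t^2\big)dt\ge2e^{-2}c^{-1}\omega_{\psi,\kappa}(\alpha).
\]

(ii) Choose $1\le y_1<y_2<\cdots$, tending to infinity, such that $\varepsilon(\alpha)\le e^{-2j/\kappa}$ whenever $1/\alpha\ge y_j$. Then
\[
\widetilde\psi(y)=\psi(y)+\sum_{j\ge1}\min\{y_j,(y-y_j)^+\}
\]
is a tail function, and $\mathcal S(\widetilde\psi,\kappa)\subset\mathcal S(\psi,\kappa)$. The $j$-th term of the sum vanishes on $[0,y_j]$ and contributes $\log2$ to $\I_{\widetilde\psi}(\infty)$. So $\I_{\widetilde\psi}(\infty)=\infty$. We take the system given by (i) for $\widetilde\psi$. For it $2\alpha\Ja(0)\to\Jn$, by Theorem \ref{upper}. If $y_j\le1/\alpha<y_{j+1}$, then $\I_{\widetilde\psi}(1/\alpha)\le\I_\psi(\infty)+j$, and therefore
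\[
\Jn-2\alpha\Ja(0)\ge c^{-1}e^{-(\I_\psi(\infty)+j)/\kappa}.
\]
For large $j$ the right side exceeds $e^{-2j/\kappa}\ge\varepsilon(\alpha)$.
\end{proof}

\end{document}
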